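# Distributed manifold regularization without saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether manifold regularization can be more accurate on many machines than on one, whatever graph the single machine uses. For periodic Sobolev kernels of integer order at least two, it can. With the spline penalty and no unlabeled data, we construct sparse unweighted graphs for which the averaged estimator attains the minimax rates in $L^2$ and in the kernel norm at every regularity level. We also prove that, beyond the saturation level, the optimal rate in the kernel norm forces the known upper bound on the number of machines to hold in reverse. When constants are penalized, we determine the order of the smallest number of inputs per machine that allows the optimal rate.

*Keywords:* Learning theory, Distributed learning, Manifold regularization, Saturation, Lagrange function

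## 1. Introduction

Regularized least squares (RLS) saturates: past a certain point, more regularity of the regression function no longer improves its learning rate. Guo, Lin and Shi [11] analyzed distributed RLS with a second penalty, taking manifold regularization [3] as their main example. They obtained optimal rates below the saturation level when there are not too many machines, and suggested that a second penalty might overcome saturation.

A graph Laplacian seems a poor candidate for this. It penalizes first differences with nonnegative weights, so one expects it to increase the smoothing bias. Averaging over machines seems no more promising, since it reduces only variance. We ask whether the two can do it together.

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, let $s>d/2$ be an integer, and let $\mathcal H_K$ be the reproducing kernel Hilbert space with
$$\|f\|_K^2=\|f\|_{L^2}^2+\|\nabla^sf\|_{L^2}^2,\qquad K(x,x')=\sum_{k\in\mathbb Z^d}\frac{e_k(x-x')}{1+|2\pi k|^{2s}},\qquad e_k(x)=e^{2\pi \mathrm i k\cdot x}.$$
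A sample of size $N=mn$ is divided equally among $m$ machines. Each machine holds $v\ge n$ inputs $x_1,\dots,x_v$, called *vertices*, of which the first $n$ have labels $y_i$. Machine $j$ computes from its own data
$$f_j=\arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda_1\big(a\|f\|_{L^2}^2+\|\nabla^sf\|_{L^2}^2\big)+\lambda_2W(f)\Big\},\tag{1.1}$$
where $W(f)=v^{-2}\sum_{i,i'\le v}w_{ii'}|f(x_i)-f(x_{i'})|^2$. The global estimator is
$$\bar f=\frac1m\sum_{j=1}^mf_j.\tag{1.2}$$
For $a=1$, (1.1) is algorithm (3.1) of [11]. For $a=0$, the first penalty is that of smoothing splines, which leaves constants free.

A *graph rule* is a measurable, possibly randomized, choice of weights $w_{ii'}\ge0$ and parameters $\lambda_1>0$, $\lambda_2\ge0$. It may depend on the inputs of the machine but not on its labels. All machines run the same rule independently.

Our starting point is that a positive fraction of randomly placed vertices have a Lagrange function with *negative integral*. An edge between two such vertices pulls their fitted values together, but pushes the local averages of the estimator apart. On one machine this produces oscillations. After averaging, the oscillations cancel and what remains acts like an edge of negative weight. A suitable mixture of these edges and ordinary ones cancels the bias on all low frequencies.

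## 2. Optimal learning rates beyond saturation

Labeled examples are drawn independently from a measure $\rho$ with regression function $f_\rho$, and unlabeled inputs from its marginal $\rho_X$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$ and $L_K$ for the integral operator of $K$.

### 2.1. Assumptions and main results

**Assumption 1.** The measure $\rho_X$ is uniform, and $s\ge2$.

The effective dimension then satisfies $\mathcal N(\lambda)=\mathrm{Tr}((L_K+\lambda I)^{-1}L_K)\le C\lambda^{-\beta}$, where $\beta=d/(2s)<1$.

**Assumption 2.** For some $r\ge1/2$, we have $f_\rho=L_K^rh_\rho$ with $h_\rho\in L^2_{\rho_X}$.

**Assumption 3.** The conditional variance of $y$ given $x$ is at most $\sigma^2$.

The minimax rates for the squared error are $N^{-2r/(2r+\beta)}$ in $\|\cdot\|_\rho$ and $N^{-(2r-1)/(2r+\beta)}$ in $\|\cdot\|_K$; see [5]. RLS saturates at $r=1$ in the first norm and at $r=3/2$ in the second. Our first result removes both limits.

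**Theorem 2.1.** *Let $a=0$ and $v=n\ge n_0(s,d)$. There is a graph rule with weights in $\{0,1\}$, at most $n$ edges in expectation, and deterministic $\lambda_1,\lambda_2$, such that under Assumptions 1–3, for every $r\ge1/2$,*
$$E\|\bar f-f_\rho\|_\rho^2+n^{-1/\beta}E\|\bar f-f_\rho\|_K^2\le C\big(n^{-2r/\beta}+m^{-1}\big).$$
*The rule depends only on $s,d,n,m$, and $C$ only on $s,d,r,\sigma,\|h_\rho\|_\rho$. In particular, if $m\asymp N^{2r/(2r+\beta)}$, then*
$$E\|\bar f-f_\rho\|_\rho^2=O\big(N^{-\frac{2r}{2r+\beta}}\big),\qquad E\|\bar f-f_\rho\|_K^2=O\big(N^{-\frac{2r-1}{2r+\beta}}\big).$$

The second result shows that no graph, with any amount of unlabeled data, can achieve this on few machines.

**Theorem 2.2.** *Let Assumption 1 hold and let the noise be $N(0,\sigma^2)$ with $\sigma>0$. Let $\mathcal T$ consist of the $2d$ functions $\cos2\pi x^{(l)}$ and $\sin2\pi x^{(l)}$ of the coordinates of $x$. For $a\in\{0,1\}$, all $m,n,v$ and every graph rule,*
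$$\max_{f_\rho\in\mathcal T}E\|\bar f-f_\rho\|_K^2\ge c\min\big\{N^{-\frac2{3+\beta}},\,m^{-1}\big\},$$
*where $c>0$ depends only on $s,d,\sigma$.*

For $r>3/2$, the minimax rate in the kernel norm therefore requires
$$m\gtrsim N^{\frac{2r-1}{2r+\beta}}.\tag{2.1}$$
This is condition (2.4) of [11] with the inequality reversed. Together, the theorems separate distributed manifold regularization from every single-machine version by a power of $N$.

### 2.2. Related work and discussions

Optimal rates for multi-penalty and manifold regularization were proved in [11] for $r\le1$, improving on [1]. An extension to pairwise learning is given in [15]. The saturation lower bound for RLS is due to Li, Zhang and Lin [17]. Analyses of divide-and-conquer RLS [6,18,20,23] bound the number of machines from above so as to retain the single-machine rate. Here a lower bound on that number is necessary, and the single-machine rate is surpassed.

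The remedies for saturation that we know change the local algorithm. Bias correction reaches $r\le2$ [13], and spectral algorithms reach their qualification [12]. For graph methods, Laplacian smoothing is optimal over first-order Sobolev classes in low dimension [8]. Higher smoothness is handled by Laplacian eigenvectors [9] or powers of the Laplacian [24]. Theorem 2.1 keeps the ordinary Laplacian penalty and the plain average.

Several ideas in the proofs have precedents:

- Averaging interpolants of subsamples to control noise appears in [4,19]. In [7], the bias of such averages is reduced by combining them with explicit negative coefficients.
- Decay of Lagrange functions is known for quasi-uniform points; see [14]. We need a version for random points.
- Lemma 4.4 is related to the sign change of uniformly loaded clamped plates [10].
- The order $v^{-1/\beta}$ in Sections 3–5 is that of the squared optimal quadrature error [2,16].

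Our results have limits. The uniform design is essential to the proof. The graphs are not neighborhood graphs, and their mixing probabilities come from a separation argument rather than a formula. We do not close the gap between (2.1) and the sufficient order $N^{2r/(2r+\beta)}$.

## 3. Application to manifold regularization with unlabeled data

When $a=1$, the first penalty also shrinks constants. No mixture of graphs cancels this bias, but additional vertices reduce it.

**Theorem 3.1.** *Let $a=1$ and let Assumptions 1–3 hold.*

*(i) If $n\ge n_0(s,d)$ and $v\ge2n$, there is a graph rule with weights in $\{0,1\}$ such that*
$$E\|\bar f-f_\rho\|_\rho^2\le C\big(n^{-2r/\beta}+m^{-1}+v^{-2/\beta}\big),$$
*with $C$ as in Theorem 2.1.*

*(ii) If $f_\rho\equiv1$, then for all $m,n,v$ and every graph rule, $E\|\bar f-f_\rho\|_\rho^2\ge c(s,d)\,v^{-2/\beta}$.*

Take $n\asymp N^{\beta/(2r+\beta)}$ in (i). It follows that for every $r\ge1$, the smallest number of inputs per machine that permits the optimal $L^2$ rate is
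$$v\asymp N^{\frac{r\beta}{2r+\beta}}.$$
In contrast to [11, Theorem 3.1], the unlabeled inputs enter only through the graph.

## 4. Lagrange function estimates and error decomposition

Unless stated otherwise, the positive constants $c,C$ depend only on $s,d$. In this section and in Proposition 5.1, $v$ is large and we dilate the torus to side $T=v^{1/d}$. The vertex set $X$ then has unit density. The norms $\|\cdot\|_\rho$ and $\|\cdot\|_K$ always refer to the original torus.

After dilation, the first penalty is $\lambda_1T^{2s-d}\mathcal E$, where
$$\mathcal E(g)=\mu\|g\|_{L^2}^2+\|\nabla^sg\|_{L^2}^2,\qquad\mu=av^{-1/\beta}.$$
Let $\mathcal I$ map values on $X$ to their interpolant of least energy $\mathcal E$.

Link two vertices when their distance is at most $1/4$, and call the connected components *clusters*. Let $\Gamma_i$ be the cluster of $x_i$. The *Lagrange function* of a cluster $\Gamma$ is $\chi_\Gamma=\mathcal I\mathbf 1_\Gamma$, and we write $\chi_i=\chi_{\Gamma_i}$.

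Mollify the indicator of the $1/16$-neighborhood of $\Gamma$ at radius $1/16$. This gives functions $\psi_\Gamma$ with disjoint supports such that
$$\psi_\Gamma|_X=\mathbf 1_\Gamma,\qquad\mathcal E(\psi_\Gamma)\le C\min\{|\Gamma|,(1+\operatorname{diam}\Gamma)^d\}.\tag{4.1}$$

### 4.1. Lagrange function estimates

Since $s-d/2\ge1/2$, the space $H^s$ embeds in $C^{1/2}$. Lifting $g$ periodically to $\mathbb R^d$, we have for $|x-x'|\le t$
$$|g(x)-g(x')|\le C_1\Big(\frac{|x-x'|}t\Big)^{1/2}\big(\|g\|_\infty+t^{s-d/2}\|\nabla^sg\|_{L^2(B(x,t))}\big).\tag{4.2}$$
We enlarge $C_1$ so that it also serves in the next lemma.

**Lemma 4.1.** *Suppose $\mathcal E(g,\varphi)=b\int\varphi$ for all $\varphi\in H^s$ vanishing on $X$, and $g=0$ on $X\cap B(x,t)$. Then*
$$|g(x)|\le C_1\Big(\frac{\operatorname{dist}(x,X)}t\Big)^{1/2}\Big(\sup_{B(x,t)}|g|+|b|t^{2s}\Big).$$

**Proof.** Lift to $\mathbb R^d$ and rescale to $t=1$, which multiplies $\mu$ and $b$ by $t^{2s}$. Take a cutoff $0\le\psi\le1$ supported in $B(x,1)$ and equal to one on $B(x,1/2)$. Put $A_l=\|\psi^l\nabla^lg\|_{L^2(B(x,1))}$.

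The periodization of $\psi^{2s}g$ is an admissible test function. Leibniz's rule and $\mu\ge0$ give
$$A_s^2\le CA_s\sum_{l<s}A_l+C|b|A_0.$$
Integration by parts gives $A_l^2\le CA_{l-1}(A_l+A_{l+1})$ for $0<l<s$. Hence $A_l\le\epsilon A_s+C_\epsilon A_0$ for these $l$ and every $\epsilon>0$. It follows that $\|g\|_{H^s(B(x,1/2))}\le C(A_0+|b|)$.

If $\operatorname{dist}(x,X)<1/2$, apply the $C^{1/2}$ bound between $x$ and the nearest vertex. Otherwise the claim is immediate for $C_1\ge2$. □

Fix $\eta>0$ with $C_1\eta^{1/2}\le2^{-2s-d-2}$. For a point $x_0$, let $R(x_0)$ be the least $R\ge1$ such that
$$\operatorname{dist}(x,X)\le\eta\max\{R,|x-x_0|\}\quad\text{for all }x.$$
Set $R_i=\max\{R(x_i),4\operatorname{diam}\Gamma_i\}$.

**Lemma 4.2.** *For fixed $x_0$, we have $\mathrm{Prob}(R(x_0)>t)\le Ce^{-ct}$. The same bound holds for $R_i$, conditionally on $x_i$ and at most one other vertex. Moreover $E|\Gamma_i|\le2$.*

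**Proof.** Suppose $R(x_0)>t\ge1$. Some point $x$ violates the defining inequality with $R=t$. Choose $l\ge0$ with $2^lt\le\max\{t,|x-x_0|\}<2^{l+1}t$. By a covering argument, one of at most $C$ prescribed balls of radius $\eta2^{l-1}t$ contains no vertex. A prescribed ball of radius $t'$ is empty with probability at most $e^{-c(t')^d}$, also under the stated conditioning. Summing over $l$ gives the bound for $R(x_0)$ and $R(x_i)$.

A ball of radius $1/4$ has volume at most $1/2$. So the expected number of self-avoiding paths from a given point through $l$ unconditioned vertices, with steps of length at most $1/4$, is at most $2^{-l}$. This gives $E|\Gamma_i|\le2$. If $\operatorname{diam}\Gamma_i>t$, such a path with $l\ge t-1$ starts at one of the conditioned vertices. This gives the tail bound for the diameter. □

**Proposition 4.3.** *With $q=s+2d+2$, we have for all $x$*
$$|\chi_i(x)|\le CR_i^q(1+|x-x_i|)^{-d-2},\tag{4.3}$$
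$$E\Big(\sum_\Gamma|\chi_\Gamma(x)|\Big)^2\le C,\qquad E|1-\mathcal I1(x)|\le C\mu.\tag{4.4}$$

**Proof.** Put $\omega(x)=\max\{R_i,|x-x_i|\}$ and $H=\max\omega^{d+2}|\chi_i|$. If $|x-x_i|>R_i$, the ball $B(x,\omega(x)/2)$ misses $\Gamma_i$, and $\omega\ge\omega(x)/2$ on it. Lemma 4.1 with $b=0$ gives
$$\omega(x)^{d+2}|\chi_i(x)|\le C_1(2\eta)^{1/2}2^{d+2}H\le H/2.$$
So $H$ is attained at a point $x^*$ with $|x^*-x_i|\le R_i$, and $|\chi_i(x^*)|=\|\chi_i\|_\infty$.

Apply (4.2) with $t=R_i$ to $x^*$ and its nearest vertex. The lifted ball covers the torus at most $CR_i^d$ times, and $\mathcal E(\chi_i)\le CR_i^d$ by (4.1). Thus
$$\|\chi_i\|_\infty\le1+\tfrac12\|\chi_i\|_\infty+CR_i^{s+d/2}.$$
As $H=R_i^{d+2}\|\chi_i\|_\infty$, this proves (4.3).

For the first bound in (4.4), dominate the sum by $\sum_i|\chi_i(x)|$ and expand the square. Condition on the vertices in each term, and use (4.3), Lemma 4.2 and $E(1+|x-x_i|)^{-d-2}\le C/v$.

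Finally, $g=1-\mathcal I1$ vanishes on $X$ and satisfies the hypothesis of Lemma 4.1 with $b=\mu$. Fix $x_0$, and now put $\omega(x)=\max\{R(x_0),|x-x_0|\}$ and $H=\max\omega^{-2s}|g|$. Taking $t=\omega(x)$ gives $H\le C_1\eta^{1/2}(4^sH+\mu)$, so $H\le\mu$. Hence $|g(x_0)|\le\mu R(x_0)^{2s}$, and Lemma 4.2 finishes the proof. □

### 4.2. Lagrange functions with negative integral

The next lemma is where $s\ge2$ is needed.

**Lemma 4.4.** *For each $\tau\in\{-1,1\}$ there are a ball $\Omega\supset B(0,1)$ in $\mathbb R^d$ and a finite set $Z\subset\Omega\setminus B(0,1)$ with the following property. The minimizer $\chi^*$ of $\|\nabla^sg\|_{L^2}$ over $g\in H_0^s(\Omega)$ with $g(0)=1$ and $g|_Z=0$ satisfies $\tau\int\chi^*>0$.*

**Proof.** Work first in $H_0^s(B(0,1))$ with the norm $\|g\|=\|\nabla^sg\|_{L^2}$. Let $u$ represent the functional $g\mapsto\int g$, and let $u_Z$ be its projection onto the functions vanishing on $Z$.

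For finite $Z$ and $p\notin Z$, let $\chi$ be the function of least norm with $\chi(p)=1$ and $\chi|_Z=0$. It is orthogonal to $u_Z-u_Z(p)\chi$, so
$$\int\chi=\langle u_Z,\chi\rangle=u_Z(p)\|\chi\|^2.$$
It suffices to find $Z$ and $p$ with $\tau u_Z(p)>0$, since we can then translate $p$ to the origin and dilate. For $\tau=1$ take $Z=\emptyset$, because $\int u=\|u\|^2>0$.

For $\tau=-1$, consider the subspace of radial functions (even functions if $d=1$), which contains $u$. Let $k_t$ represent evaluation at radius $t\in(0,1)$ in this subspace. Since $s\ge2$, radial profiles embed locally in $H^2\subset C^{1,1/2}$, so $t\mapsto k_t$ is differentiable. For the sphere $Z_t$ of radius $t$, symmetry gives
$$u_{Z_t}=u-u(t)k_t/\|k_t\|^2.$$
The function $F(t)=u(t)^2/\|k_t\|^2$ therefore satisfies
$$F'(t)=\frac{2u(t)}{\|k_t\|^2}\,u_{Z_t}'(t),$$
where the last factor is the radial derivative of $u_{Z_t}$ on $Z_t$.

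Now $F\not\equiv0$. Also $F(t)\to0$ as $t\to1$, because $F(t)\le\|u-g\|^2$ whenever $g$ is radial and $g(t)=0$, and compactly supported $g$ are dense. So $F'(t)\ne0$ for some $t$. Then $u_{Z_t}$ changes sign across $Z_t$, and $u_{Z_t}(p)<0$ for some $p$. As finite sets $Z$ increase to a dense subset of $Z_t$, we have $u_Z\to u_{Z_t}$, so a finite $Z$ also works. □

Given $c_0>0$, call $x_i$ *$\tau$-marked* if $\Gamma_i=\{x_i\}$ and $\tau\int\chi_i\ge c_0$. A *$(z,\tau)$-pair* consists of two $\tau$-marked vertices whose difference is within distance one of $z$ or $-z$.

**Proposition 4.5.** *There are $c_0,c,z_0>0$ such that, for all large $v$, both signs $\tau$ and all $z$ in the torus with $|z|\ge z_0$, the expected number of $(z,\tau)$-pairs is at least $cv$.*

**Proof.** Fix $\tau$ and take $\Omega,Z,\chi^*$ from Lemma 4.4. For large $J$, let $P_J$ be the union of $\{0\}$, $Z$ and a finite $1/J$-net of $B(0,J)\setminus\overline\Omega$. Choose $\epsilon_J\le1/J$ so that the $\epsilon_J$-balls around the points of $P_J$ are disjoint, lie in $B(0,J)$ and miss $\partial\Omega$.

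Say that *the pattern occurs at $x$* if each of these balls, translated by $x$, contains exactly one vertex, and $B(x,J)$ contains no others. The vertex near $x$ is the *center*. It forms a cluster by itself.

*Step 1: two patterns with bounded radii $R_i$.* Let $|z|\ge2J$. The pattern occurs at both $x$ and $x+z$ with probability
$$\frac{v!}{(v-2|P_J|)!}\Big(\frac{|B(0,\epsilon_J)|}v\Big)^{2|P_J|}\Big(1-\frac{2|B(0,J)|}v\Big)^{v-2|P_J|}.$$
This tends to a positive limit as $v\to\infty$.

Condition on this event and on the vertices of the two patterns. The remaining vertices, at least $v/2$ of them, are independent and uniform outside the two balls of radius $J$. Every point of these balls is within $\operatorname{diam}\Omega+2$ of a vertex. So if a ball of radius $t>2\operatorname{diam}\Omega+4$ is empty, the concentric ball of radius $t/2$ avoids both.

A prescribed ball of radius $t$ is therefore empty with conditional probability at most $Ce^{-ct^d}$, with constants independent of $J$. The proof of Lemma 4.2 now gives a number $R_*$, independent of $J$, such that both centers have $R_i\le R_*$ with conditional probability at least $1/2$.

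*Step 2: these centers are marked.* Consider any sequence of configurations with $J\to\infty$ and $T\ge4J$, in which the pattern occurs at $0$ and its center has $R_i\le R_*$. We claim that $\int\chi_i\to\int\chi^*$.

Add to $\chi^*$ vanishing multiples of fixed bumps at $Z\cup\{0\}$, so that it takes the required values at the perturbed vertices. This competitor, together with $\mu\to0$, gives
$$\limsup\mathcal E(\chi_i)\le\|\nabla^s\chi^*\|_{L^2}^2.$$
By (4.3), $|\chi_i(x)|\le C(1+|x|)^{-d-2}$ on the fundamental cube centered at $0$.

Every subsequence thus has a further subsequence converging weakly in $H^s_{\rm loc}$ and locally uniformly. The limit vanishes on $Z$ and outside $\Omega$, equals one at $0$, and has energy at most that of $\chi^*$. It therefore equals $\chi^*$, and dominated convergence proves the claim.

Choose $c_0<|\int\chi^*|$ for both signs. Fix $J$ so large that the centers in Step 1 are $\tau$-marked, and put $z_0=2J$.

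*Step 3: counting.* For each $x$, with probability at least $c$ there is a $(z,\tau)$-pair with a vertex in $B(x,1)$. Each pair accounts for a set of points $x$ of bounded volume. Integrating over the torus, which has volume $v$, proves the proposition. □

### 4.3. Error decomposition

A *partition rule* groups the vertices into blocks, possibly at random, without using labels. Each block must be a union of clusters and contain a labeled vertex. The grouping must be unchanged when all inputs are translated, or reflected by $x\mapsto-x$. The associated graph has $w_{ii'}=1$ within blocks and $w_{ii'}=0$ otherwise.

Let $\bar y_\Gamma$ be the average label in the block containing $\Gamma$, and set
$$f^\circ=\sum_\Gamma\bar y_\Gamma\chi_\Gamma,\qquad\mathcal Mf_\rho=E[f^\circ].$$
By (4.4), $\mathcal M$ is a bounded operator on continuous functions. It commutes with translations and the reflection. Hence
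$$\mathcal Me_k=t_ke_k,\qquad t_k=t_{-k}\in\mathbb R,\qquad|t_k|\le C.\tag{4.5}$$
The number $t_0=E[\mathcal I1(x)]$ is the same for all partition rules, and by (4.4)
$$|1-t_0|\le Cav^{-1/\beta}.\tag{4.6}$$

**Proposition 4.6.** *For every partition rule there are deterministic $\lambda_1,\lambda_2$, independent of $f_\rho$ and the noise, such that, with $V=\|f_\rho\|_\infty^2+\sigma^2$,*
$$E\|\bar f-f_\rho\|_\rho^2\le2\|\mathcal Mf_\rho-f_\rho\|_\rho^2+CV/m,$$
$$E\|\bar f-f_\rho\|_K^2\le2\|\mathcal Mf_\rho-f_\rho\|_K^2+CVv^{1/\beta}/m.$$

**Proof.** Given the inputs and the partition, $E\bar y_\Gamma^2\le V$. Minkowski's inequality and (4.4) give $E\|f^\circ\|_\rho^2\le CV$. Comparing with $\sum_\Gamma\bar y_\Gamma\psi_\Gamma$ and using (4.1), we get
$$\mathcal E(f^\circ)\le C\sum_\Gamma|\Gamma|\bar y_\Gamma^2.\tag{4.7}$$
Thus $E\|f^\circ\|_K^2\le CVv^{1/\beta}$. The bias–variance decomposition proves both bounds, without the factor two, for the average of $m$ independent copies of $f^\circ$.

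It remains to approximate $f^\circ$ by (1.1). The minimizer of (1.1) is linear in $y$ and lies in the finite-dimensional range of $\mathcal I$. As $\lambda_2\to\infty$, it tends to the minimizer among functions constant on each block. As $\lambda_1\to0$, the latter tends to $f^\circ$, because every block has a label.

In both limits, comparison with the zero function bounds the data term by $\|y\|_\infty^2$. In the first limit it also bounds $\|\nabla^sf\|_\rho^2$ by $\|y\|_\infty^2/\lambda_1$. In the second, comparison with $f^\circ$ and (4.7) bound the energy by $Cv\|y\|_\infty^2$.

The data term and $\|\nabla^sf\|_\rho$ together control $\|f\|_K$. So dominated convergence applies, in each limit, to the solution operators from $\ell^\infty$ to $\mathcal H_K$. Choose $\lambda_1$, and then $\lambda_2$, so that the expected squared operator distance from $y\mapsto f^\circ$ is at most $1/N$. Since $E[\|y\|_\infty^2\mid X]\le nV$, this gives $E\|f_j-f_j^\circ\|_K^2\le V/m$, which completes the proof. □

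## 5. Proof of main results

### 5.1. Proof of error bounds without unlabeled data

The main step is an exact cancellation. We state it so that it also covers Theorem 3.1.

**Proposition 5.1.** *There are $\delta,n_0>0$, depending only on $s,d$, with the following property. If $n\ge n_0$, and either $v=n$ or $v\ge2n$, then some partition rule satisfies*
$$t_k=t_0\qquad\text{for all }|k|\le\delta n^{1/d}.$$
*When $v=n$, its graph has at most $n$ edges in expectation.*

**Proof.** *Step 1: the base rule.* Each cluster containing a labeled vertex starts a block. Every other cluster joins the block of the labeled vertex nearest to it.

Put $\Delta=(v/n)^{1/d}\ge1$. Let $U_i$ be the largest distance from $x_i$ to a labeled vertex in its block. If $U_i>3t\Delta$, one of three events occurs:

- $\operatorname{diam}\Gamma_i>t$;
- no labeled vertex lies within $t\Delta$ of $x_i$;
- some labeled vertex $x_l\ne x_i$ within $2t\Delta$ of $x_i$ has $\operatorname{diam}\Gamma_l>t$.

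By Lemma 4.2 and a union bound, these have total probability at most $C(1+t^d)e^{-ct}$. Hence
$$EU_i^2\le C\Delta^2.\tag{5.1}$$

*Step 2: the modified rules.* Fix $z$ with $|z|\ge z_0$ and a sign $\tau$. If $v=n$, consider all $(z,\tau)$-pairs. If $v\ge2n$, consider those with two unlabeled vertices. Select a maximal family of disjoint pairs greedily, in the order of the indices.

Marked vertices are $1/4$-separated, so each belongs to at most $C$ pairs. Proposition 4.5 and exchangeability of the vertices show that the expected number of selected pairs is at least $cv$.

If $v=n$, merge each selected pair into one block. If $v\ge2n$, let the two vertices of each selected pair exchange their base blocks. This defines the partition rule $(z,\tau)$. Writing $\bar y_i$ for the average label in the base block of $x_i$, a selected pair $\{i,i'\}$ changes $f^\circ$ by
$$\theta(\bar y_{i'}-\bar y_i)(\chi_i-\chi_{i'}),\tag{5.2}$$
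with $\theta=1/2$ in the first case and $\theta=1$ in the second.

When $v=n$, the pairs contribute at most $n/2$ edges. The clusters contribute at most $n/2$ in expectation, by Lemma 4.2.

*Step 3: every linear test can be made positive.* Let $\phi=\sum_k\hat\phi_ke_k$ be a real even trigonometric polynomial with frequencies $|k|\le\delta n^{1/d}$, such that $\phi(0)=0$ and $\|\phi\|_\infty=1$. By Bernstein's inequality, it is $2\pi\delta/\Delta$-Lipschitz on the dilated torus.

For a given rule, let $\phi_\Gamma(x)$ be the average of $\phi(x_l-x)$ over the labeled vertices $x_l$ in the block of $\Gamma$. Since $t_k=v^{-1}\int\overline{e_k}\,\mathcal Me_k$, we have
$$\nu(\phi):=\sum_k\hat\phi_k(t_k-t_0)=\sum_k\hat\phi_kt_k=\frac1vE\sum_\Gamma\int\chi_\Gamma\phi_\Gamma.$$
Write $\phi_i=\phi_{\Gamma_i}$ for the base rule. Then
$$|\phi_i(x)|\le\frac{2\pi\delta}\Delta\big(|x-x_i|+U_i\big).$$
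By (4.3), (5.1) and Lemma 4.2, the base rule has $|\nu(\phi)|\le C\delta$.

Choose $z$ with $|\phi(z)|=1$, and put $\tau=\phi(z)$. The Lipschitz bound gives $|z|\ge1/(2\pi\delta)$, which is at least $z_0$ for small $\delta$. For a selected pair of the rule $(z,\tau)$, evenness of $\phi$ gives
$$|\phi_{i'}(x)-\tau|\le\frac{2\pi\delta}\Delta\big(1+|x-x_i|+U_{i'}\big),$$
and likewise with $i$ and $i'$ exchanged. By (5.2), the pair changes $\sum_\Gamma\int\chi_\Gamma\phi_\Gamma$ by
$$\theta\int(\chi_i-\chi_{i'})(\phi_{i'}-\phi_i)\ \ge\ \theta\tau\int(\chi_i+\chi_{i'})-\frac{C\delta}\Delta(R_i^q+R_{i'}^q)(1+U_i+U_{i'}).$$
The first term is at least $c_0$. The subtracted term is at most
$$C\delta\sum_{l\in\{i,i'\}}\big(R_l^{2q}+U_l^2/\Delta^2\big).$$
The pairs are disjoint, so these errors have expected sum at most $C\delta v$. The rule $(z,\tau)$ therefore satisfies $\nu(\phi)\ge c-C\delta$. Fix $\delta$ so that this is positive.

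*Step 4: separation.* Assign to each rule the vector $(t_k-t_0)_k$, with one index from each pair $\pm k$ satisfying $0<|k|\le\delta n^{1/d}$. Up to a positive factor, every nonzero linear functional of this vector has the form $\nu(\phi)$ for some $\phi$ as in Step 3. It is therefore positive for some rule.

By finite-dimensional separation, zero is a finite convex combination of these vectors. Choosing among the corresponding rules at random, with these probabilities, gives $t_k=t_0$ for all the required $k$. □

**Proof of Theorem 2.1.** Use the rule of Proposition 5.1 with the parameters of Proposition 4.6. By Assumption 2, the part of $f_\rho$ with frequencies $|k|>\delta n^{1/d}$ has squared norm $O(n^{-2r/\beta})$ in $L^2_{\rho_X}$ and $O(n^{-(2r-1)/\beta})$ in $\mathcal H_K$. Hence (4.5) and (4.6) give, with $C$ now depending also on $r$,
$$\|\mathcal Mf_\rho-f_\rho\|_\rho^2\le C\|h_\rho\|_\rho^2\big(av^{-2/\beta}+n^{-2r/\beta}\big).\tag{5.3}$$
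For $a=0$ they also give $\|\mathcal Mf_\rho-f_\rho\|_K^2\le C\|h_\rho\|_\rho^2n^{-(2r-1)/\beta}$. Since $\|f_\rho\|_\infty\le C\|h_\rho\|_\rho$, Proposition 4.6 with $v=n$ proves the theorem. □

### 5.2. Proof of the lower bound on the number of machines

We return to the unit torus. Put $\langle f,g\rangle_D=n^{-1}\sum_{i\le n}f(x_i)\overline{g(x_i)}$ for the labeled inputs of one machine. We use two standard results.

- **Moser's inequality** [21]. For an integer $s>d/2$ and vector-valued $F$, we have $\|\Phi(F)\|_{H^s}\le C\|\Phi\|_{C^s}(1+\|F\|_{H^s})^s$.
- **Hoeffding's inequality in Hilbert space** [22]. An average of $n$ independent centered vectors of norm at most $M$ has norm above $t$ with probability at most $2e^{-nt^2/(2M^2)}$.

**Proof of Theorem 2.2.** Let $\epsilon^2$ be the maximum in the theorem. We may assume $m\epsilon^2\le1/(16d)$.

Let $A$ be the random linear map from labels to the solution of (1.1). We extend it to complex labels, and apply it to functions through their values at the labeled inputs. Let $P$ be the total penalty in (1.1). The normal equations give
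$$Q(g):=\min_F\{\|F-g\|_D^2+P(F)\}=\langle g-Ag,g\rangle_D.\tag{5.4}$$

Set $\zeta_l(x)=e^{2\pi\mathrm ix^{(l)}}$, $F_l=A\zeta_l$ and $u_l=\zeta_l-F_l$. Let $g_i$ be the image under $A$ of the $i$th coordinate vector. The machines are independent and identically distributed, so the bias–variance decomposition yields
$$\|Eu_l\|_K^2\le2\epsilon^2,\qquad E\|u_l\|_K^2\le2m\epsilon^2,\qquad\sigma^2E\sum_i\|g_i\|_K^2\le m\epsilon^2.\tag{5.5}$$

*Step 1: the first harmonics have small cost.* Put $\lambda=n^{-1/(1+\beta)}$ and $\|g\|_\lambda^2=\|g\|_\rho^2+\lambda\|g\|_K^2$. With respect to this norm, every point evaluation has squared norm $\mathcal N(\lambda)$. The functional $g\mapsto\langle g,\zeta_l\rangle_D-\langle g,\zeta_l\rangle_\rho$ therefore has a norm $\xi_l$ satisfying
$$E\xi_l^2\le\mathcal N(\lambda)/n\le C\lambda.$$

Similarly, the form $\langle\cdot,\cdot\rangle_D-\langle\cdot,\cdot\rangle_\rho$ is an average of independent centered forms of Hilbert–Schmidt norm at most $2\mathcal N(\lambda)$. We have $n/\mathcal N(\lambda)^2\ge cn^{(1-\beta)/(1+\beta)}$. So the norm of this form is at most $1/2$ outside an event of probability at most $Cn^{-2}$. Outside that event,
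$$\|u_l\|_\lambda^2\le2\|u_l\|_D^2+2\lambda\|u_l\|_K^2\le2Q(\zeta_l)+2\lambda\|u_l\|_K^2.$$
On the exceptional event we bound the functional by $C\|u_l\|_K$. By (5.4), (5.5) and the Schwarz inequality,
$$EQ(\zeta_l)\le\sqrt2\,\epsilon+C\lambda^{1/2}\big(EQ(\zeta_l)+\lambda\big)^{1/2}+C/n.$$
As $Q(\zeta_l)\le1$, we conclude that $EQ(\zeta_l)\le Cb$, where $b=\epsilon+\lambda$. Markov's inequality now shows that, with probability at least $3/4$,
$$\sum_lQ(\zeta_l)\le Cb,\qquad\max_l\|u_l\|_K\le1.\tag{5.6}$$
On this event $\|\nabla^sF_1\|_\rho\ge1$, so $\lambda_1\le P(F_1)\le Cb$.

*Step 2: many higher harmonics have small cost.* Take $\psi\in C_c^\infty((1/2,2))$ with $\psi(1)=1$, and define on $\mathbb C^d$
$$\Phi_k(z)=\prod_l\psi(|z_l|)(z_l/|z_l|)^{k_l}.$$
Then $\Phi_k(\zeta_1,\dots,\zeta_d)=e_k$. Let $p\ge1$ be an integer and $k\in\Lambda=\{p+1,\dots,2p\}^d$. The function $\Phi_k$ is $Cp$-Lipschitz, and $\|\Phi_k\|_{C^s}\le Cp^s$.

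Use $G=\Phi_k(F_1,\dots,F_d)$ as a competitor in (5.4). Because the weights are nonnegative, $W(G)\le Cp^2\sum_lW(F_l)$. Also $\|G-e_k\|_D^2\le Cp^2\sum_l\|u_l\|_D^2$. On the event (5.6), Moser's inequality gives $\|G\|_K\le Cp^s$. Therefore, for some $C_2\ge1$,
$$Q(e_k)\le C_2p^{2s}b\qquad(k\in\Lambda).$$

*Step 3: the noise is large.* Choose $p=\lfloor(2C_2b)^{-1/(2s)}\rfloor$, and suppose first that $p\ge1$. Then $\langle Ae_k,e_k\rangle_D\ge1/2$ for $k\in\Lambda$. Define
$$\Psi=\sum_{k\in\Lambda}e_k,\qquad H_i=\frac1n\sum_{i'\le n}\Psi(x_{i'}-x_i)K(x_{i'},\cdot).$$
Summing over $k$, we obtain on the event (5.6)
$$\frac{p^d}2\le\sum_i\langle g_i,H_i\rangle_K\le\Big(\sum_i\|g_i\|_K^2\Big)^{1/2}\Big(\sum_i\|H_i\|_K^2\Big)^{1/2}.$$

Condition on $x_i$. Split $H_i$ into the term $i'=i$, the mean of the other terms, and their fluctuation. Since $p^d\le p^{2s}\le1/b\le n$,
$$E\|H_i\|_K^2\le C\Big(\frac{p^{2d}}{n^2}+\|L_K\Psi\|_K^2+\frac{p^d}n\Big)\le Cp^{d-2s}.$$
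By Markov's inequality, with probability at least $1/2$,
$$\sum_i\|g_i\|_K^2\ge c\,p^{d+2s}/n\ge c\,b^{-1-\beta}/n.$$
If $p=0$, then $b\ge c$, and the same final bound follows on the event (5.6) from $1\le\|F_1\|_K^2\le n\sum_i\|g_i\|_K^2$.

Combining this with (5.5) gives
$$N\epsilon^2\ge c\sigma^2\big(\epsilon+n^{-1/(1+\beta)}\big)^{-1-\beta}.$$
If $\epsilon\ge n^{-1/(1+\beta)}$, then $\epsilon^{3+\beta}\ge c\sigma^2/N$. Otherwise $\epsilon^2\ge c\sigma^2/m$. □

### 5.3. Proof of error bounds with unlabeled data

**Proof of Theorem 3.1.** Part (i) follows from Proposition 5.1 with $v\ge2n$, the bound (5.3) with $a=1$, and Proposition 4.6.

For (ii), fix the inputs, weights and parameters of one machine. Let $F$ solve (1.1) with all labels equal to one, and put $g=1-F$. Consider the positive definite form
$$\mathcal B(f,\varphi)=\langle f,\varphi\rangle_D+\lambda_1\langle f,\varphi\rangle_K+\lambda_2W(f,\varphi).$$
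Since $W(1,\varphi)=0$ and $\langle1,\varphi\rangle_K=\int\varphi$, the normal equations read $\mathcal B(g,\varphi)=\lambda_1\int\varphi$. If $\varphi\ne0$ vanishes at all vertices, the Schwarz inequality gives
$$\int g=\frac{\mathcal B(g,g)}{\lambda_1}\ge\frac{\mathcal B(g,\varphi)^2}{\lambda_1\mathcal B(\varphi,\varphi)}=\frac{(\int\varphi)^2}{\|\varphi\|_K^2}.$$

As in [2], divide the torus into $p^d$ equal cubes with $2v\le p^d\le Cv$. Put a rescaled copy of a fixed nonnegative bump in each cube whose interior contains no vertex. At least half of the cubes qualify. The sum $\varphi$ of these bumps satisfies $\int\varphi\ge c$ and $\|\varphi\|_K^2\le Cv^{1/\beta}$.

Thus $\int(1-F)\ge cv^{-1/\beta}$ on every machine. These biases have the same sign, so the conditional mean of $\int(1-\bar f)$ is also at least $cv^{-1/\beta}$. Jensen's inequality proves (ii). □

## References

[1] Abhishake, S. Sivananthan, Multi-penalty regularization in learning theory, J. Complexity (2016).

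[2] N.S. Bakhvalov, On the approximate calculation of multiple integrals, J. Complexity 31 (2015) 502–516 (Russian original 1959).

[3] M. Belkin, P. Niyogi, V. Sindhwani, Manifold regularization: a geometric framework for learning from labeled and unlabeled examples, J. Mach. Learn. Res. 7 (2006) 2399–2434.

[4] G. Biau, F. Cérou, A. Guyader, On the rate of convergence of the bagged nearest neighbor estimate, J. Mach. Learn. Res. 11 (2010) 687–712.

[5] G. Blanchard, N. Mücke, Optimal rates for regularization of statistical inverse learning problems, Found. Comput. Math. 18 (2018) 971–1013.

[6] X. Chang, S.B. Lin, D.X. Zhou, Distributed semi-supervised learning with kernel ridge regression, J. Mach. Learn. Res. 18 (2017) 1–22.

[7] E. Demirkaya, Y. Fan, L. Gao, J. Lv, P. Vossler, J. Wang, Optimal nonparametric inference with two-scale distributional nearest neighbors, J. Amer. Statist. Assoc. 119 (2024).

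[8] A. Green, S. Balakrishnan, R.J. Tibshirani, Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs, arXiv:2106.01529.

[9] A. Green, S. Balakrishnan, R.J. Tibshirani, Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs, arXiv:2111.07394.

[10] H.-C. Grunau, G. Sweers, A clamped plate with a uniform weight may change sign, Discrete Contin. Dyn. Syst. Ser. S 7 (2014) 761–766.

[11] Z.C. Guo, S.B. Lin, L. Shi, Distributed learning with multi-penalty regularization, Appl. Comput. Harmon. Anal. 46 (2019) 478–499.

[12] Z.C. Guo, S.B. Lin, D.X. Zhou, Learning theory of distributed spectral algorithms, Inverse Probl. 33 (2017) 074009.

[13] Z.C. Guo, L. Shi, Q. Wu, Learning theory of distributed regression with bias corrected regularization kernel network, J. Mach. Learn. Res. 18 (2017) 1–25.

[14] T. Hangelbroek, F.J. Narcowich, J.D. Ward, Kernel approximation on manifolds I: bounding the Lebesgue constant, SIAM J. Math. Anal. 42 (2010) 1732–1760.

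[15] T. Hu, J. Fan, D.H. Xiang, Convergence analysis of distributed multi-penalty regularized pairwise learning, Anal. Appl. 18 (2020) 109–127.

[16] D. Krieg, M. Sonnleitner, Random points are optimal for the approximation of Sobolev functions, IMA J. Numer. Anal. 44 (2024).

[17] Y. Li, H. Zhang, Q. Lin, On the saturation effect of kernel ridge regression, ICLR (2023), arXiv:2405.09362.

[18] S.B. Lin, X. Guo, D.X. Zhou, Distributed learning with regularized least squares, J. Mach. Learn. Res. 18 (2017) 1–31.

[19] S.B. Lin, X. Sun, D. Wang, Distributed uncertainty quantification of kernel interpolation on spheres, preprint (2023).

[20] M. Liu, Z. Shang, G. Cheng, How many machines can we use in parallel computing for kernel ridge regression?, arXiv:1805.09948.

[21] J. Moser, A rapidly convergent iteration method and non-linear partial differential equations I, Ann. Scuola Norm. Sup. Pisa 20 (1966) 265–315.

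[22] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994) 1679–1706.

[23] Y. Zhang, J. Duchi, M. Wainwright, Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates, J. Mach. Learn. Res. 16 (2015) 3299–3340.

[24] X. Zhou, M. Belkin, Semi-supervised learning by higher order regularization, AISTATS (2011).
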